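# A Direct Proof of the Optimal Payment Formulas for Monotone Network Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network auction, a bidder can manipulate both her bid and the set of neighbours she invites. For deterministic auctions with single-parameter valuations, Guo, Hao, Li, Xiao and Khoussainov gave the revenue-maximizing individually rational and strategyproof payments for two classes of allocation rules, called ID-MON and IP-MON. Their proof rests on a characterization of all strategyproof network auctions and solves one optimization problem for each class. We give a single two-paragraph proof from the definitions, which needs neither that characterization nor Myerson's payment identity. It covers every IP-MON rule, and every ID-MON rule under which a bidder who can win without inviting can also win with any invitation set. This restriction is implicit in the original payment formula and is necessary: the remaining ID-MON rules admit no strategyproof payment.

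## 1 Introduction

Auctions on social networks let a seller reach buyers she does not know, provided that the buyers she does know pass on the invitation [Li et al., 2017]. An invited neighbour is also a competitor. A mechanism must therefore make full invitation, as well as honest bidding, a dominant strategy.

Without invitations, the theory is classical. An allocation rule is implementable exactly when it is monotone in the bid, and it is implemented by charging winners their critical bids [Myerson, 1981; Archer and Tardos, 2001]. With invitations, a bidder has one critical bid for each set she might invite, and the payments for different sets constrain one another.

Guo et al. [2025] study two monotonicity conditions. Under *invitation-depressed monotonicity* (ID-MON), which goes back to Li et al. [2020], inviting more makes winning harder. Under *invitation-promoted monotonicity* (IP-MON), it makes winning easier. Their main result [Guo et al., 2025, Theorems 4.1–4.4] says that such rules are implementable and identifies the payments that maximize revenue.

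The proofs known to us are those of these two papers. Both first describe *all* strategyproof payments and then optimize over that description. This detour can be avoided. Optimality needs only an upper bound on each payment, and at most two deviations supply it. Appendix A discusses related work and the origin of the ideas we use.

### 1.1 Our Contributions

(1) We treat both classes with one payment rule. A winner pays the lowest critical bid she could reach by withholding invitations. A loser receives the amount by which her actual critical bid exceeds that price.

(2) For value-monotone rules whose reward to losers is finite and non-decreasing in the invitation set, we prove directly that this payment is truthful and optimal (Theorem 4.1). No earlier result is used. The theorem of Guo et al. follows by substitution.

(3) We make one hypothesis of that theorem explicit. If invitations can turn a finite critical bid into an infinite one, the ID-MON formula is not a real number, and no strategyproof payment exists (Proposition 3.1). The printed statement is false in this case, and we prove it in all others.

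The main proof is given in full in Section 4. Two supplementary propositions are proved in Appendix B.

## 2 Preliminaries

### 2.1 Network Auction Model

We use the model of Guo et al. [2025]. There is a seller $s$ and a set $N$ of $n$ bidders. Bidder $i$ has type $\theta_i=(v_i,r_i)$, where $v_i\in[0,\infty)$ is her value for winning and $r_i\subseteq N$ is her set of neighbours. She may report any bid $b\ge0$ and invite any subset of $r_i$.

A mechanism $(f,p)$ assigns to each report profile $\theta$ an allocation $f_i(\theta)\in\{0,1\}$ and a payment $p_i(\theta)\in\mathbb R$ for every bidder. The revenue is $\sum_i p_i(\theta)$. A profile lists what each bidder would report if invited. Bidders not reached from $s$ by a chain of invitations are ignored: they lose and pay nothing. Since $f$ is always given, the supply constraint plays no role. Single-item, unit-demand multi-unit and known-bundle single-minded auctions are all included.

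We fix a bidder $i$ and the other reports $\theta_{-i}$, and write $f(v,r)$ and $p(v,r)$ for her allocation and payment. The report $(v,r)$ *wins* if $f(v,r)=1$ and *loses* otherwise. Every property of a rule below is required for all $i$ and $\theta_{-i}$.

**Definition 2.1 (IR and SP).** A mechanism is *individually rational* (IR) if $vf(v,r)-p(v,r)\ge0$ for all $(v,r)$. It is *strategyproof* (SP) if
$$vf(v,r)-p(v,r)\ \ge\ vf(b,r')-p(b,r')$$
for all $v,b\ge 0$ and all $r'\subseteq r$. The rule $f$ is *network-implementable* if $(f,p)$ is SP for some $p$.

### 2.2 Monotone Allocation Rules

**Definition 2.2 (Monotonicity).** The rule $f$ is *value-monotone* if $f(v,r)$ is non-decreasing in $v$. A value-monotone rule is *ID-MON* if $f(v,r)$ is non-increasing in $r$, and *IP-MON* if it is non-decreasing in $r$. Sets are ordered by inclusion.

**Definition 2.3 (Critical Bid).** The *critical bid* is $v^*(r)=\inf\{b\ge 0: f(b,r)=1\}$, with $\inf\emptyset=\infty$.

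For a value-monotone rule and a fixed $r$, the losing bids form an initial interval of $[0,\infty)$. Thus winning bids are at least $v^*(r)$, and the losing bids, if there are any, have supremum $v^*(r)$. We assume nothing about the outcome at the critical bid itself.

## 3 Infinite Critical Bids

### 3.1 A Counterexample

Consider one item and the path $s\to A\to B$. Give the item to $A$ exactly when she invites nobody, and never give it to $B$. This rule is ID-MON, and bidder $A$ has $v^*(\emptyset)=0$ and $v^*(\{B\})=\infty$.

In general, say that $f$ has a *lock-out* if $v^*(\emptyset)<\infty=v^*(r)$ for some $i$, $\theta_{-i}$ and $r$.

**Proposition 3.1.** *A rule with a lock-out is not network-implementable.*

*Proof.* Some report $(b,\emptyset)$ wins, while $(w,r)$ loses for every $w\ge0$. Under SP, type $(0,r)$ does not gain by reporting $(w,r)$, and type $(w,r)$ does not gain by reporting $(b,\emptyset)$. Hence $p(0,r)\le p(w,r)\le p(b,\emptyset)-w$ for all $w\ge 0$, which is impossible. ∎

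### 3.2 The Corrected Statement

The assertion that all ID-MON rules are network-implementable [Guo et al., 2025, Theorem 4.1] must therefore exclude lock-outs. These are exactly the cases in which the accompanying payment formula would give a loser an infinite reward. With this exclusion, the main theorem reads as follows.

**Theorem 3.1** (Guo et al. [2025]; Li et al. [2020] for single-item ID-MON rules). *Let $f$ and $p^*$ be as in one of the following cases.*

- *(a) The rule $f$ is ID-MON and has no lock-out. A winner pays $v^*(\emptyset)$. A loser pays $v^*(\emptyset)-v^*(r)$, read as $0$ when both terms are infinite.*
- *(b) The rule $f$ is IP-MON. A winner pays $v^*(r)$ and a loser pays $0$.*

*Then $(f,p^*)$ is IR and SP, so $f$ is network-implementable. Moreover, every IR and SP mechanism $(f,p)$ satisfies $p_i(\theta)\le p_i^*(\theta)$ for all $i$ and $\theta$. In particular, $p^*$ maximizes revenue among these mechanisms at every profile.*

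## 4 Monotonicity and Optimal Payments

We first prove one statement about value-monotone rules. We then read off the two cases of Theorem 3.1.

### 4.1 Value-Monotone Allocation

**Definition 4.1 (Price and Reward).** The *price* and the *reward* of an invitation set $r$ are
$$m(r)=\min_{r'\subseteq r}v^*(r'),\qquad d(r)=v^*(r)-m(r),$$
with $d(r)=0$ when $m(r)=\infty$.

So $m(r)$ is the infimum of the bids with which a bidder with neighbours $r$ can win in some way. By definition, $m$ is non-increasing, $d\ge0$, and $v^*=m+d$.

**Theorem 4.1.** *Let $f$ be value-monotone, with $d$ finite and non-decreasing. Let $p^*(v,r)=m(r)$ if $(v,r)$ wins, and $p^*(v,r)=-d(r)$ if it loses. Then $(f,p^*)$ is IR and SP, and $p\le p^*$ for every IR and SP mechanism $(f,p)$.*

*Proof.* **Truthfulness.** A winning type $(v,r)$ has $v\ge m(r)+d(r)$, and a losing type has $v\le m(r)+d(r)$. In both cases the truthful utility under $p^*$ is
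$$\max\{\,v-m(r),\ d(r)\,\}.\tag{1}$$
This is non-negative, which gives IR. Any report with $r'\subseteq r$ yields either $v-m(r')\le v-m(r)$ or $d(r')\le d(r)$, which gives SP.

**Optimality.** Let $(f,p)$ be IR and SP. If $m(r)=\infty$, then $(v,r)$ loses and IR gives $p(v,r)\le0=p^*(v,r)$. Otherwise take any winning report $(b,r')$ with $r'\subseteq r$. By IR, $p(b,r')\le b$. If $(v,r)$ wins, it must not gain by reporting $(b,r')$, so
$$p(v,r)\le p(b,r')\le b.\tag{2}$$
If $(v,r)$ loses, take any losing type $(w,r)$. Type $(v,r)$ must not gain by reporting $(w,r)$, nor type $(w,r)$ by reporting $(b,r')$, so
$$p(v,r)\le p(w,r)\le p(b,r')-w\le b-w.\tag{3}$$
The infimum of the possible $b$ is $m(r)$, and the supremum of the possible $w$ is $v^*(r)$. Hence a winner pays at most $m(r)$, and a loser pays at most $m(r)-v^*(r)=-d(r)$. ∎

The rule $p^*$ respects the conventions of Section 2.1. It is real-valued, because a winner has $m(r)\le v$. It uses only the reports of reached bidders, because changing a bid or withholding invitations reaches nobody new. An unreached bidder has $m(r)=\infty$ and pays nothing.

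### 4.2 Invitation-Depressed Monotone Allocation

*Proof of Theorem 3.1(a).* A bid that wins with $r$ also wins with every subset of $r$. So $v^*$ is non-decreasing and $m(r)=v^*(\emptyset)$. If this is infinite, then $d\equiv0$. Otherwise $d(r)=v^*(r)-v^*(\emptyset)$, which is non-decreasing, and finite because there is no lock-out. Apply Theorem 4.1. ∎

### 4.3 Invitation-Promoted Monotone Allocation

*Proof of Theorem 3.1(b).* A bid that wins with a subset of $r$ also wins with $r$. So $m(r)=v^*(r)$ and $d\equiv0$. Apply Theorem 4.1. ∎

### 4.4 Comparison and Implementation Complexity

The proof of the main theorem is now complete. The table shows what becomes of each step of the earlier proof.

| Earlier step | Here |
|---|---|
| Characterization of all IR and SP mechanisms [Li et al., 2020, Lemmas 1–4, Theorems 2–3] | Not needed |
| Sufficient condition on payments [Guo et al., 2025, Corollary 4.1] | Not needed |
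| Comparison of critical bids [ibid., Lemmas 4.1–4.3] | One inclusion of winning bids per class |
| Two payment families for implementability [ibid., Theorems 4.1, 4.3] | Formula (1) |
| Two constrained optimization problems [ibid., Theorems 4.2, 4.4] | Inequalities (2) and (3) |

The main saving comes from the middle step of (3), where the bidder changes her bid and her invitations *at once*. The earlier proof treats the two coordinates separately. It must then show that an arbitrary SP payment splits into a winning and a losing part, that both parts are bid-independent and monotone in the invitations, and that they differ by exactly the critical bid. The joint deviation makes this structure unnecessary.

The hypothesis on $d$ also marks the exact range of the payment formula.

**Proposition 4.1.** *For a value-monotone rule with finite $d$, the payment $p^*$ of Theorem 4.1 is SP if and only if $d$ is non-decreasing. Some rules with this property are neither ID-MON nor IP-MON.*

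Finally, Guo et al. [2025, Proposition 4.4] compute the payments by binary search on $[0,\max_i v_i]$. An exact search presupposes that the critical bids sought lie on a grid in that interval. We record their argument with this assumption stated.

**Proposition 4.2.** *Let $f$ be as in Theorem 3.1 and computable in time $T$. Suppose that, at the reported profile, each critical bid $v_i^*(\emptyset)$ and $v_i^*(r_i)$ is either infinite or an integer at most $V$, for a known integer $V\ge2$. Then all payments $p_i^*$ can be computed in time $O(nT\log V)$. For IP-MON rules integrality alone suffices, and the time bound holds with $V=\max\{2,\lceil\max_i v_i\rceil\}$.*

## 5 Discussion

The ID-MON and IP-MON payments are two extremes of one rule: the price is constant in the first, and the reward is zero in the second. Both are optimal for the same reason. A bidder can always win with a bid close to $m(r)$, if that price is finite, and an individually rational mechanism cannot then charge her more than that bid.

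The argument relies on each bidder having only two outcomes. It does not address randomized network auctions such as those of Zhang et al. [2026]. When $d$ is finite but not monotone, (2) and (3) still bound every IR and SP payment, but by Proposition 4.1 no such payment attains the bound everywhere.

## References

- A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. In *FOCS*, 2001.
- Y. Guo, D. Hao, B. Li, M. Xiao and B. Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.
- M. T. Hajiaghayi, R. Kleinberg, M. Mahdian and D. C. Parkes. Online auctions with re-usable goods. In *EC*, pages 165–174, 2005.
- D. Lehmann, L. I. O'Callaghan and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM*, 49(5), 2002.
- B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. In *AAAI*, 2017.
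- B. Li, D. Hao and D. Zhao. Incentive-compatible diffusion auctions. In *IJCAI*, 2020. Numbering follows arXiv:2001.06975.
- A. Malakhov and R. V. Vohra. Single and multi-dimensional optimal auctions: a network approach. Discussion paper 1397, Northwestern University, 2004.
- R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2), 1987.
- M. B. Yenmez. Self-financing efficient trade in networks. arXiv:2612.36011, 2026.
- X. Zhang, Z. Li, Y. Cao, Y. Huang and H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

## Appendix A: Omitted Related Work

Li et al. [2017] introduced network auctions. Li et al. [2020] characterized the IR and SP single-item mechanisms and found the payment in Theorem 3.1(a). Guo et al. [2025] applied it beyond a single item, introduced IP-MON, and found the payment in Theorem 3.1(b). These two papers are the closest to ours, and both formulas are theirs.

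Our tools are standard. The truthfulness paragraph is the usual menu, or taxation-principle, argument. It can be read as a compressed form of the sufficiency proof in [Li et al., 2020, Theorem 2]. Deviations in one coordinate, like the first step of (3), appear in Lemmas 2–4 of that paper. Critical-value payments for bidders with a second, ordered coordinate were used by Lehmann et al. [2002] for bundles and by Hajiaghayi et al. [2005] for time intervals. Truthfulness in the IP-MON case is the analogue of their arguments.

Bounding payments by adding incentive constraints along a path of types goes back to Rochet [1987], and Malakhov and Vohra [2004] develop the method for optimal auctions. For efficient trade, Yenmez [2026] describes a trader's largest charge as an infimum over reports that preserve her assignment, which parallels (2).

Our contribution is to observe that paths of at most two deviations suffice here, and that the pair $(m,d)$ handles both classes together. We also identify the lock-out exception.

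## Appendix B: Omitted Contents from Section 4

### B.1 Proof of Proposition 4.1

Sufficiency is part of Theorem 4.1. For necessity, note that the derivation of (1) does not use monotonicity of $d$. A bidder with value $0$ who reports $(0,r')$ therefore has utility $\max\{-m(r'),d(r')\}=d(r')$. Applying SP to type $(0,r)$ gives $d(r)\ge d(r')$ for every $r'\subseteq r$.

For the last claim, let one bidder adjacent to the seller have neighbours $x$ and $y$, and let no other bidder ever win. Give her the critical bids $2,1,3,2$ for the sets $\emptyset,\{x\},\{y\},\{x,y\}$, respectively. Inviting $x$ lowers her critical bid and inviting $y$ raises it, so the rule is neither ID-MON nor IP-MON. Her prices are $2,1,2,1$, and her rewards $0,0,1,1$ are non-decreasing under inclusion. ∎

### B.2 Proof of Proposition 4.2

One evaluation of $f$ identifies the winners. Each payment then depends on at most the two critical bids $v^*(\emptyset)$ and $v^*(r_i)$. Let $r$ be either of these sets. For an integer $k\ge0$, the report $(k+\tfrac12,r)$ wins exactly when $v^*(r)\le k$. The test $k=V$ decides whether $v^*(r)$ is finite. If it is, binary search over $k\in\{0,\dots,V\}$ finds it with $O(\log V)$ evaluations of $f$. Summing over the bidders gives $O(nT\log V)$.

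Under IP-MON, only the winners' critical bids $v^*(r_i)$ are needed, and each is at most the winner's own bid. ∎
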